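\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{^{\top}}
\newcommand{\snr}{\mathrm{snr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Bit and Sample Complexity of Learning Sparse GGMs over Multiple Access Networks without Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $d$ local machines observes one coordinate of a Gaussian Graphical Model (GGM), and a central machine must find the graph from what they send over a multiple access channel. Tavassolipour et al.\ showed that one bit per sample is enough for incoherent models. We remove the incoherence condition and lower the sample size. Let the degrees be at most $\Delta$, the nonzero partial correlations at least $\kappa$ in magnitude, and the eigenvalues of the correlation matrix at least $1/\Lambda$. Put $\Psi=\Delta/\ln(1+\Delta\kappa^2)\le\Delta+\kappa^{-2}$. Our method recovers the signed graph from $O(\Psi\ln(2\Lambda)\ln d)$ bits per machine and reads only $O(\Psi\ln d)$ samples. The latter bound improves on $O(\Delta\kappa^{-2}\ln d)$, the best general bound previously known even for unquantized, centralized data. We prove lower bounds for arbitrary source--channel codes. They match both upper bounds for neighborhood recovery, and for recovery of the whole graph when, for instance, $\Delta\le\kappa^{-2}$. They also show that transmitting signs requires $\Omega(\sqrt\Lambda)$ bits. A polynomial-time decoder for well-conditioned models and a guarantee for uncoded transmission are included.
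\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{W}{hen} different features of the same observations are recorded at different sites, no site can see how its feature depends on the others. The dependencies have to be learned at a central machine, and the cost of learning is then measured in transmitted bits as well as in samples.

We study this cost for Gaussian Graphical Models (GGMs). The graph of a normal vector $x\in\R^d$ with precision matrix $\Theta$ joins two vertices $j\ne k$ when $\Theta_{jk}\neq0$. Local machine $j$ holds the samples of $x_j$ and reaches the central machine through a wireless multiple access channel. This model is due to Tavassolipour, Karamzade, Mirzaeifard, Motahari and Manzuri Shalmani \cite{source}. In their \emph{Signs method}, the machines send the signs of their samples and the central machine runs the graphical lasso. Their main theorem guarantees recovery under an incoherence condition, with a sample size that is quadratic in the maximum degree $\Delta$ and polynomial in two matrix norms.

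We keep the budget of one bit per sample and change both the encoder and the decoder. In our \emph{Dithered method}, a machine spends its bits on a fraction of its samples, and quantizes each of these twice with independent dithers. The central machine compares candidate neighborhoods in pairs. No incoherence is needed, and the smallest eigenvalue $1/\Lambda$ of the correlation matrix enters only through $\ln(2\Lambda)$. The degree and the minimum edge strength $\kappa$ enter through a quantity that is at most the sum $\Delta+\kappa^{-2}$. For general sparse models, earlier bounds contain the product $\Delta\kappa^{-2}$ even when communication is free. The gain comes from a packing inequality, which shows that few wrong neighborhoods are hard to tell from the true one.

We also prove that the factor $\ln\Lambda$ is necessary, however many samples are available and however the channel is used. A local machine does not know at which resolution its data are informative, and it must pay for every possible resolution. Thus poor conditioning costs bits although it costs no samples.

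Section \ref{sec:related} reviews earlier work, and Section \ref{sec:problem} sets up the source and channel models. Sections \ref{sec:dithered} and \ref{sec:uncoded} treat digital and uncoded transmission. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}
The guarantees of \cite{source} rest on the analysis of the graphical lasso by Ravikumar et al.\ \cite{ravikumar}. For centralized data, incoherence can be replaced by bounds on norms or eigenvalues of $\Theta$ \cite{clime,ren,loh}.

Without any such bound, Misra, Vuffray and Lokhov \cite{misra} showed that $O(\Delta\kappa^{-2}\ln d)$ samples suffice, by a search taking time $d^{O(\Delta)}$. Wang, Wainwright and Ramchandran \cite{wang} proved that $\Omega(\kappa^{-2}\ln d)$ samples are necessary, and obtained a second lower bound from planted cliques. Kelner, Koehler, Meka and Moitra \cite{kelner} attained $O(\kappa^{-2}\ln d)$ for attractive models. For general models they left open whether the upper or the lower bound is loose, and the bound of \cite{misra} is still the one quoted in recent work \cite{shen}. Theorem \ref{thm:main}(b) shows that it is loose by a factor of order at least $\min\{\Delta,\kappa^{-2}\}$.

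For data split across features, trees were treated in \cite{tree}. The communication cost is understood, up to constants or logarithms, for a single correlation \cite{hadar} and for dense or sparse cross-covariance matrices shared by two parties \cite{rahmani,tan}. Dirksen, Maly and Rauhut \cite{dirksen} studied covariance estimation from one-bit samples. We know of no earlier matching bounds on the bits needed to learn sparse GGMs.

Several of our tools are borrowed. A tournament that uses a lower bound on the regression coefficients appears in the KL-BSS estimator of Gao, Tai and Aragam \cite{gao}. They obtain an additive sample bound for regression under an eigenvalue condition on the design. We need no such condition, because we count the competitors by the Gaussian shift argument from the proof of the dual Sudakov inequality \cite[Sec.~3.3]{lt}. The quantizer with exactly normal error is the layered construction of \cite{wilson,hegazy}. Using a repeated measurement as an instrument is classical \cite{fuller}, and our removal of shared randomness follows Newman \cite{newman}. The fast decoder combines relaxed hard thresholding \cite{jain} with multi-stage refinement in the spirit of \cite{zhang}. Our lower bound places clique ensembles like those of \cite{wang} at geometrically spaced scales, a device familiar from lower bounds for sparse recovery \cite{doba}.

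\section{Problem Formulation}\label{sec:problem}
The data are $n$ independent copies of $x\sim\mathcal N(0,Q)$, and machine $j\in\mathcal V=\{1,\dots,d\}$ holds their $j$-th coordinates. As in \cite{source}, $Q_{jj}=1$. Let $\Theta=Q^{-1}$, let $N_i$ be the set of neighbors of $i$, and put
\[
\tau_j=\Theta_{jj}^{-1/2}\le1,\qquad \kappa_{jk}=\tau_j\tau_k|\Theta_{jk}|,\qquad \|a\|_Q=(a\tp Qa)^{1/2}.
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:coord}
\tau_j|a_j|\le\|a\|_Q\qquad\text{for all }a\in\R^d.
\end{equation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\R^T$ for the vectors of $\R^d$ supported on $T$, and $\lg$ for $\log_2$. The letters $c,C$ denote positive absolute constants. The parameters $1\le\Delta<d$, $0<\kappa\le1$, $\Lambda$ and $0<\epsilon\le1/2$ are known to all machines.

\begin{assumption}[Sparsity]\label{as:sparse}
$|N_i|\le\Delta$ for every $i$.
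\end{assumption}
\begin{assumption}[Resolution]\label{as:res}
$\Theta\preceq\Lambda I$.
\end{assumption}
Call a vertex $i$ \emph{strong} if $\kappa_{ij}\ge\kappa$ for all $j\in N_i$.
\begin{assumption}[Edge Strength \cite{wang,misra}]\label{as:strong}
Every vertex is strong.
\end{assumption}

For each $i$, the central machine outputs a guess of $(\operatorname{sign}\Theta_{ij})_{j\neq i}\in\{-1,0,1\}^{d-1}$. Let $\mathcal M$ be the event that the guess is right at every strong vertex. Our upper bounds on $\Pr(\mathcal M^c)$ do not need Assumption \ref{as:strong}. When it holds, $\mathcal M$ is exact recovery of the signed graph, the event studied in \cite{source}.

A strong vertex satisfies $\Lambda\Theta_{ii}\ge(\Theta^2)_{ii}\ge\Theta_{ii}(1+|N_i|\kappa^2)$. Whenever Assumption \ref{as:res} is used, we therefore suppose that
\begin{equation}\label{eq:conv}
1+\Delta\kappa^2\le\Lambda .
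\end{equation}
Under Assumption \ref{as:strong} this loses nothing, since $\Delta$ can be lowered until it holds. Our bounds are stated in terms of
\[
\Psi=\frac{\Delta}{\ln(1+\Delta\kappa^2)} .
\]
From $t/(1+t)\le\ln(1+t)\le t/\sqrt{1+t}$ and $1+\Delta\kappa^2\le d$ we get
\begin{equation}\label{eq:psi}
\frac{\sqrt{1+\Delta\kappa^2}}{\kappa^2}\le\Psi\le\Delta+\frac1{\kappa^2},\qquad \Psi\ln d\ge\Delta .
\end{equation}

\subsection{Channel Model}
The channel is that of \cite{source}. In each use, the input $\mathbf s\in\mathbb C^d$ produces the output $H\mathbf s+\mathbf z$. The matrix $H$ has linearly independent columns $\mathbf h_1,\dots,\mathbf h_d$ and is known to the receiver. The noise is circularly symmetric normal with covariance $\sigma_z^2I$. Each machine has expected average power at most $p$, and there is no feedback. Put
\[
\snr=p\,\lambda_{\min}(H^HH)/\sigma_z^2 .
\]
Every common rate below $\lg(1+\snr)$ lies in the capacity region. For digital transmission we follow \cite{source} in treating the coded links as error free, so that each machine delivers $n$ bits for its $n$ samples. Sections \ref{sec:uncoded} and \ref{sec:lower} do not rely on this idealization.

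\section{Dithered Method}\label{sec:dithered}
Fix the constants
\[
\rho=(1+\Delta\kappa^2)^{1/28},\qquad\gamma=11\rho,\qquad\nu=\frac1{4\gamma^2}.
\]
A \emph{noisy pair} is $(y,y')=(x+w,x+w')$, where $x,w,w'$ are independent, $w,w'\sim\mathcal N(0,\sigma^2I)$, and
\begin{equation}\label{eq:noise}
\sigma^2I\preceq\nu^2Q .
\end{equation}
The value $\sigma=0$ is allowed. We first show how to deliver noisy pairs, and then how to learn from them. Assumption \ref{as:sparse} is in force throughout.

\subsection{Quantizing the Samples}
Under Assumption \ref{as:res}, the choice $\sigma=\nu/\sqrt\Lambda$ satisfies \eqref{eq:noise}. A \emph{dither} is an independent pair $(R,V)$, where $R$ is the length of a standard normal vector in $\R^3$ and $V$ is uniform on $[-\frac12,\frac12]$. For now, each machine shares its dithers with the central machine. To quantize $x_j$, machine $j$ sends the integer $q$ nearest to $x_j/(2\sigma R)+V$, and the central machine forms
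\[
y_j=2\sigma R\,(q-V).
\]
The integer is written as a sign bit followed by the Elias gamma code of $1+|q|$. This is a prefix code of length at most $2+2\lg(1+|q|)$. Each machine makes two passes over its first $2m$ samples, with a fresh dither every time.

\begin{lemma}\label{lem:quant}
The two passes produce $2m$ independent noisy pairs. With probability at least $1-2d\,4^{-m}$, no machine uses more than $88\,m\lg(2\Lambda)$ bits.
\end{lemma}
\begin{proof}
Given the data and $R$, the error $y_j-x_j$ is uniform on $[-\sigma R,\sigma R]$. A coordinate of a uniform point on the unit sphere of $\R^3$ is uniform on $[-1,1]$. Hence, given the data, each error is $\mathcal N(0,\sigma^2)$, and different errors are independent.

Since $\E|x_j|=\E R^{-1}=\sqrt{2/\pi}$, we have $\E(1+|q|)\le2+1/(\pi\sigma)\le1/\sigma$. The integers in one pass of one machine are independent. By Markov's inequality, the product of their values $1+|q|$ exceeds $(2/\sigma)^{2m}$ with probability at most $4^{-m}$. Otherwise the pass takes at most $4m\lg(4/\sigma)$ bits. Finally, $4/\sigma=1936\rho^2\sqrt\Lambda\le(2\Lambda)^{11}$ by \eqref{eq:conv}.
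\end{proof}

\subsection{Regression from Noisy Pairs}
Consider a batch of $m$ noisy pairs. Let $Y,Y'\in\R^{m\times d}$ have the rows $y\tp/\sqrt m$ and $(y')\tp/\sqrt m$. A subscript on these matrices selects columns.

We use two facts about an $m\times k$ standard normal matrix with $2\le k\le m$. First, each of the inequalities
\begin{equation}\label{eq:ds}
s_{\max}\le\sqrt m+\sqrt k+t,\qquad s_{\min}\ge\sqrt m-\sqrt k-t
\end{equation}
for its extreme singular values fails with probability at most $e^{-t^2/2}$ \cite[Thm.~II.13]{ds}. Second, by \cite[Prop.~A.3]{hmt},
\begin{equation}\label{eq:small}
\Pr(s_{\min}\le u)\le\Big(\frac{e\,u\sqrt m}{m-k+1}\Big)^{m-k+1}.
\end{equation}

\begin{lemma}\label{lem:sparse}
Let $m\ge4\Delta$. Let $\mathcal A$ be the event that every $a$ with at most $2\Delta$ nonzero entries satisfies
\[
\gamma^{-1}\|a\|_Q\le\|Ya\|,\ \|Y'a\|\le\gamma\|a\|_Q,\qquad\|(Y-Y')a\|\le\gamma\nu\|a\|_Q .
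\]
Then $\Pr(\mathcal A^c)\le4d^{2\Delta}\rho^{-m/2}=4d^{2\Delta}\exp\big(-m\Delta/(56\Psi)\big)$.
\end{lemma}
\begin{proof}
Write $Y=X+W$ and $Y'=X+W'$, and fix a support of size $k=\min\{2\Delta,d\}$. Since $4e<11$ and $m-k+1\ge m/2$, inequality \eqref{eq:small} gives $\Pr(s_{\min}\le2\sqrt m/\gamma)\le\rho^{-m/2}$. Inequality \eqref{eq:ds} with $t=3\rho\sqrt m$ gives $\Pr(s_{\max}>\gamma\sqrt m/2)\le\rho^{-m/2}$. Apply these bounds to the whitened submatrices of $X,W,W'$, and use \eqref{eq:noise}. With probability at least $1-4\rho^{-m/2}$, all $a$ on this support satisfy
\[
\tfrac2\gamma\|a\|_Q\le\|Xa\|\le\tfrac\gamma2\|a\|_Q,\qquad\|Wa\|,\ \|W'a\|\le\tfrac{\gamma\nu}2\|a\|_Q=\tfrac1{8\gamma}\|a\|_Q .
\]
The triangle inequality and a union bound over supports finish the proof.
\end{proof}

Fix a vertex $i$. Let $\beta_i=0$ and $\beta_j=-\Theta_{ij}/\Theta_{ii}$ for $j\ne i$, so that $|\beta_j|=\kappa_{ij}\tau_i/\tau_j$. Put
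\[
\theta=e_i-\beta=\tau_i^2\Theta e_i,\qquad\eta=Y\theta=Y_i-Y\beta .
\]
Then $\|\theta\|_Q=\tau_i$ and $\eta\sim\mathcal N(0,\varsigma^2I/m)$, where $\varsigma^2=\tau_i^2+\sigma^2\|\theta\|^2\in[\tau_i^2,2\tau_i^2]$. For $T\subseteq\mathcal V\setminus\{i\}$, let $\hat\beta^T$ be the solution $b\in\R^T$ of
\begin{equation}\label{eq:iv}
(Y'_T)\tp(Y_i-Yb)=0,
\end{equation}
or $0$ if there is no unique solution. Although the regressors are correlated with $\eta$, the error of this estimator is a bounded multiple of a conditionally normal vector.

\begin{lemma}\label{lem:iv}
There are a $\sigma$-field $\mathcal F_i$, independent of $\eta$ and making $Y'_j$ measurable for all $j\ne i$, and an event $\mathcal B_i\in\mathcal F_i$ containing $\mathcal A$, with the following properties. Let $N_i\subseteq T\subseteq\mathcal V\setminus\{i\}$ and $|T|\le2\Delta$.
\begin{enumerate}[label=(\alph*)]
\item On $\mathcal B_i$, we have $\|Y'_j\|\le\gamma$ for $j\ne i$, and there are $\mathcal F_i$-measurable linear maps $L_T:\R^m\to\R^T$ and $P_T:\R^m\to\R^m$ with $\|L_Tz\|_Q\le2\gamma\|z\|$ and $\|P_T\|\le4$.
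\item On $\mathcal A$, there is a scalar $\zeta$ with $|\zeta|\le2$ such that $\hat\beta^T-\beta=\zeta L_T\eta$ and $Y_i-Y\hat\beta^T=\zeta P_T\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\phi=\sigma^2\theta/\varsigma^2$ and $\widetilde Y=Y-\eta\phi\tp$. For $j\neq i$ we have $(Q\theta)_j=0$, so
\[
\operatorname{cov}(y'_j,\theta\tp y)=0,\qquad\operatorname{cov}(y_j,\theta\tp y)=\sigma^2\theta_j .
\]
By joint normality, the columns $\widetilde Y_j,Y'_j$ with $j\ne i$ are jointly independent of $\eta$. Let them generate $\mathcal F_i$. Let $\mathcal B_i$ be the event that every $a$ with $a_i=0$ and at most $2\Delta$ nonzero entries satisfies
\[
\gamma^{-1}\|a\|_Q\le\|Y'a\|\le\gamma\|a\|_Q,\qquad\|(\widetilde Y-Y')a\|\le\tfrac12\|Y'a\| .
\]
By \eqref{eq:noise}, $|\phi\tp a|\le\nu^2\|a\|_Q/\tau_i$. On $\mathcal A$ we have $\|\eta\|\le\gamma\tau_i$, and hence
\[
\|(\widetilde Y-Y')a\|\le(\gamma\nu+\gamma\nu^2)\|a\|_Q\le2\gamma^2\nu\|Y'a\|=\tfrac12\|Y'a\| .
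\]
Thus $\mathcal A\subseteq\mathcal B_i$.

On $\mathcal B_i$, any solution $a\in\R^T$ of $(Y'_T)\tp(z-\widetilde Ya)=0$ satisfies
\[
\tfrac12\|Y'a\|^2\le\langle Y'a,\widetilde Ya\rangle=\langle Y'a,z\rangle .
\]
So $\|Y'a\|\le2\|z\|$, $\|a\|_Q\le2\gamma\|z\|$ and $\|\widetilde Ya\|\le3\|z\|$. In particular this square system is nonsingular. Define $L_Tz=a$ and $P_Tz=z-\widetilde Ya$. This proves (a).

On $\mathcal A$ the same argument applies with $Y$ in place of $\widetilde Y$. Hence \eqref{eq:iv} is nonsingular, and $\xi=\hat\beta^T-\beta$, which solves $(Y'_T)\tp(\eta-Y\xi)=0$, has $\|\xi\|_Q\le2\gamma^2\tau_i$. Put $\zeta=1-\phi\tp\xi$. Then $|\zeta|\le1+2\gamma^2\nu^2\le2$ and $\eta-Y\xi=\zeta\eta-\widetilde Y\xi$. Therefore $\xi=L_T(\zeta\eta)$, and (b) follows.
\end{proof}

\subsection{Recovering the Neighborhoods}
The central machine splits its $2m$ noisy pairs into two batches of size $m$. From the first batch it computes
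\[
\hat\tau_j=\min\{\|Ya\|:\ a_j=1,\ a\text{ has at most }\Delta+1\text{ nonzero entries}\}.
\]
To treat vertex $i$, it sets $t_j=\kappa\hat\tau_i/(7\gamma^2\hat\tau_j)$ for $j\in\mathcal V$. A \emph{pattern} is a vector $s\in\{-1,0,1\}^d$ with $s_i=0$ and at most $\Delta$ nonzero entries. Its \emph{cell} is the convex set
\[
\mathcal C_s=\{b\in\R^d:\ |b_j|\le t_j\text{ if }s_j=0,\quad s_jb_j\ge6t_j\text{ if }s_j\ne0\}.
\]
Patterns are compared on the second batch. Let $T$ be the union of the supports of $s$ and $s'$. We say that $s$ \emph{beats} $s'$ if
\begin{equation}\label{eq:beat}
\min_{b\in\mathcal C_s\cap\R^T}\|Y(b-\hat\beta^T)\|<\min_{b\in\mathcal C_{s'}\cap\R^T}\|Y(b-\hat\beta^T)\| .
\end{equation}
If a pattern $s$ beats all the others, the output for vertex $i$ is $-s$. Otherwise the output is $0$. The decoder solves $d^{O(\Delta)}$ convex quadratic programs.

A single comparison can fail with probability $e^{-O(m\kappa^2)}$. Charging this amount to each of the $d^{O(\Delta)}$ patterns would give back the product $\Delta\kappa^{-2}\ln d$. The next lemma lets us charge each pattern according to its distance from the truth.

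\begin{lemma}\label{lem:pack}
Let $K=\prod_j[-t_j,t_j]$, where $\tau_jt_j\ge\delta>0$ for all $j$. If the translates $h_s+K$ are pairwise disjoint, then
\[
\sum_s\exp\big(-\ln(4d)\,\|h_s\|_Q^2/\delta^2\big)\le2 .
\]
\end{lemma}
\begin{proof}
Let $\lambda=2\ln(4d)/\delta^2$ and $g\sim\mathcal N(0,\Theta/\lambda)$. Each $\tau_jg_j$ has variance $1/\lambda$, so $\Pr(g\notin K)\le2de^{-\lambda\delta^2/2}=\frac12$. The density of $g$ is proportional to $e^{-\lambda\|g\|_Q^2/2}$, and $K=-K$. Hence
\[
\Pr(g\in h+K)=e^{-\lambda\|h\|_Q^2/2}\,\E\big[\mathbf 1_{g\in K}\cosh(\lambda h\tp Qg)\big]\ge\tfrac12e^{-\lambda\|h\|_Q^2/2}.
\]
The probabilities of the disjoint translates sum to at most $1$.
\end{proof}

\begin{lemma}\label{lem:decode}
Suppose that Assumption \ref{as:sparse} holds and $m\ge C\Psi\ln(d/\epsilon)$. From $2m$ independent noisy pairs, the decoder achieves $\Pr(\mathcal M)\ge1-\epsilon$.
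\end{lemma}
\begin{proof}
Put $E=m\kappa^2/(256\cdot49\,\gamma^{14})$. Since $\gamma^{14}=11^{14}\sqrt{1+\Delta\kappa^2}$, \eqref{eq:psi} gives $E\ge cm/\Psi$. For large $C$ we thus have $E\ge\ln(4d)$, and also $m\ge4\Delta$.

\emph{Step 1: the cells.} Condition on a first batch that satisfies the event of Lemma \ref{lem:sparse}. Then $\tau_j/\gamma\le\hat\tau_j\le\gamma\tau_j$. The lower bound follows from \eqref{eq:coord}, and the upper bound from the choice $a=\tau_j^2\Theta e_j$. Fix a strong vertex $i$ and put $\delta=\kappa\tau_i/(7\gamma^4)$. Then
\[
\delta\le\tau_jt_j\le\kappa\tau_i/7\qquad\text{for all }j,
\]
so $|\beta_j|\ge7t_j$ for $j\in N_i$. With $K$ as in Lemma \ref{lem:pack} and $s^*=\operatorname{sign}\beta$, this gives $\beta+K\subseteq\mathcal C_{s^*}$.

Let $h_s$ be the point of $\mathcal C_s+K-\beta$ of least $Q$-norm, and let $D_s=\|h_s\|_Q$. The sets $\mathcal C_s+2K$ are pairwise disjoint, so the sets $h_s+K$ are too. Also $h_{s^*}=0$. For $s\ne s^*$ it follows that $h_s\notin K$, and so $D_s\ge\delta$ by \eqref{eq:coord}.

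\emph{Step 2: one comparison.} From now on, $Y$, $\eta$ and $\mathcal A$ refer to the second batch. Fix $s\ne s^*$ and let $T$ be the union of the supports of $s$ and $s^*$. On $\mathcal B_i$ define
\[
f_s(z)=\min_{u\in K\cap\R^T}\|2L_Tz-u\|_Q .
\]
Suppose that $\mathcal A$ holds and $f_s(\eta)<D_s/(2\gamma^2)$. The set $K\cap\R^T$ is convex and symmetric, and $|\zeta/2|\le1$. Hence Lemma \ref{lem:iv}(b) gives
\[
\hat\beta^T=\beta+u+v,\qquad u\in K\cap\R^T,\quad v\in\R^T,\quad\|v\|_Q<D_s/(2\gamma^2).
\]
The point $\beta+u$ lies in $\mathcal C_{s^*}\cap\R^T$, so the minimum for $s^*$ in \eqref{eq:beat} is at most $\|Yv\|<D_s/(2\gamma)$. For $b\in\mathcal C_s\cap\R^T$, the vector $b-u-\beta$ lies in $(\mathcal C_s+K-\beta)\cap\R^T$. Therefore
\[
\|Y(b-\hat\beta^T)\|\ge\|Y(b-u-\beta)\|-\|Yv\|>\frac{D_s}{\gamma}-\frac{D_s}{2\gamma}.
\]
So $s^*$ beats $s$.

\emph{Step 3: its probability.} Condition on $\mathcal F_i$, within $\mathcal B_i$. By \eqref{eq:coord} and Lemma \ref{lem:iv}(a), each $\tau_j(2L_T\eta)_j$ is centered normal with variance at most $\ell^2=32\gamma^2\tau_i^2/m$. Thus $f_s(\eta)\neq0$ has probability at most $2de^{-\delta^2/(2\ell^2)}\le2de^{-E}\le\frac12$. Moreover, $f_s(\eta)$ is an $\ell$-Lipschitz function of the standard normal vector $\sqrt m\,\eta/\varsigma$. By Gaussian isoperimetry \cite[Sec.~1.1]{lt}, such a function exceeds its median by $r$ or more with probability at most $e^{-r^2/(2\ell^2)}$. The median is $0$, so
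\[
\Pr\Big(f_s(\eta)\ge\frac{D_s}{2\gamma^2}\,\Big|\,\mathcal F_i\Big)\le\exp\Big(-\frac{mD_s^2}{256\gamma^6\tau_i^2}\Big)=e^{-ED_s^2/\delta^2}.
\]

\emph{Step 4: all comparisons.} By $D_s\ge\delta$, $E\ge\ln(4d)$ and Lemma \ref{lem:pack},
\[
\sum_{s\ne s^*}e^{-ED_s^2/\delta^2}\le e^{-(E-\ln(4d))}\sum_se^{-\ln(4d)D_s^2/\delta^2}\le8de^{-E}.
\]
Sum over the strong vertices and apply Lemma \ref{lem:sparse} to both batches. We obtain
\[
\Pr(\mathcal M^c)\le8d^2e^{-cm/\Psi}+8d^{2\Delta}e^{-m\Delta/(56\Psi)},
\]
which is at most $\epsilon$ for large $C$.
\end{proof}

The encoders of \cite{source} are deterministic. Ours can be made so at a small cost.

\begin{lemma}\label{lem:derand}
Suppose that a scheme with shared dithers reads $2m$ samples and has $\Pr(\mathcal M^c)\le\epsilon$ for every model satisfying Assumptions \ref{as:sparse} and \ref{as:res}. Then a deterministic scheme has $\Pr(\mathcal M^c)\le4\epsilon$ for all these models, using one more sample and $O(\ln(\Lambda md/\epsilon))$ more bits per machine.
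\end{lemma}
\begin{proof}
Let $\omega=\epsilon/(\Lambda d\sqrt m)$. Group the models by their signed graph, their set of strong vertices, and the integers $\lfloor Q_{jk}/\omega\rfloor$. The number $G$ of groups satisfies $\ln G=O(d^2\ln(\Lambda md/\epsilon))$. For $Q,Q'$ in one group, the symmetrized Kullback--Leibler divergence of one sample is
\[
\tfrac12\operatorname{tr}\big(\Theta(Q'-Q)\Theta'(Q'-Q)\big)\le\tfrac12\Lambda^2d^2\omega^2=\epsilon^2/(2m).
\]
By Pinsker's inequality, the laws of $2m$ samples are within $\epsilon$ in total variation.

For each machine, draw a list of $J=\lceil d\epsilon^{-2}\ln(2G)\rceil$ independent dither sequences. Let the machine pick one uniformly and send its index. For a fixed model, the failure probability is a function of the $dJ$ list entries. Its mean is at most $\epsilon$, and one entry changes it by at most $1/J$. By McDiarmid's inequality, it exceeds $2\epsilon$ with probability at most $e^{-2\epsilon^2J/d}<1/G$. Hence some fixed lists give failure probability at most $2\epsilon$ for one representative of each group, and at most $3\epsilon$ for all models.

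Finally, let machine $j$ use the index $\lfloor x_j/h\rfloor\bmod J$, computed from the additional sample. By Assumption \ref{as:res}, we can write $x=x'+\Lambda^{-1/2}g$ with $g$ standard normal and independent of $x'$. Given $x'$, the indices are independent. The probabilities of any two values of an index differ by at most the total variation distance between $\mathcal N(0,1/\Lambda)$ and $\mathcal N(Jh,1/\Lambda)$. So for a small $h$, not depending on the model, the joint law of the indices is within $\epsilon$ of uniform.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}[label=(\alph*)]
\item If
\begin{equation}\label{eq:main}
n\ge C\,\frac{\Delta}{\ln(1+\Delta\kappa^2)}\,\ln(2\Lambda)\,\ln\frac d\epsilon ,
\end{equation}
then there are deterministic encoders sending $n$ bits per machine, and a decoder, such that $\Pr(\mathcal M)\ge1-\epsilon$ for every model satisfying Assumptions \ref{as:sparse} and \ref{as:res}. Only $O(\Psi\ln(d/\epsilon))$ of the samples are read.
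\item If the central machine has the unquantized samples, then
\[
n\ge C\,\frac{\Delta}{\ln(1+\Delta\kappa^2)}\,\ln\frac d\epsilon
\]
suffices for $\Pr(\mathcal M)\ge1-\epsilon$ under Assumption \ref{as:sparse} alone.
\end{enumerate}
In both cases, under Assumption \ref{as:strong} the signed graph is recovered exactly with probability at least $1-\epsilon$.
\end{theorem}
\begin{proof}
For (a), let $m$ be a large constant multiple of $\Psi\ln(d/\epsilon)$, and cut off each message at the length given in Lemma \ref{lem:quant}. Lemmas \ref{lem:quant} and \ref{lem:decode} bound the failure probability by $\epsilon/4$. Apply Lemma \ref{lem:derand}. Since $m\ge\ln(d/\epsilon)$, the total length is $O(m\ln(2\Lambda))$. For (b), apply Lemma \ref{lem:decode} with $\sigma=0$.
\end{proof}

\begin{remark}[Comparison with \cite{source}]\label{rem:compare}
Let $\Gamma=Q\otimes Q$ and let $S$ be the support of $\Theta$. Let $\kappa_\Sigma$ and $\kappa_\Gamma$ bound the absolute row sums of $Q$ and $\Gamma_{SS}^{-1}$. Let $\theta_{\min}$ be the least magnitude of an edge weight, and let $\Delta$ be the maximum degree. Under incoherence with parameter $\alpha$, Theorem 1(b) of \cite{source} asks for a sample size of order
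\begin{equation}\label{eq:old}
\alpha^{-2}\big(\kappa_\Gamma^2\theta_{\min}^{-2}+\Delta^2\kappa_\Sigma^6\kappa_\Gamma^4\big)\ln(d/\epsilon).
\end{equation}
The matrix $\Gamma_{SS}$ sends a matrix $A$ supported on $S$ to $(QAQ)_S$. Its inverse is symmetric, so it has norm at most $\kappa_\Gamma$ on $\ell_\infty$, $\ell_1$ and $\ell_2$. Taking $A=\Theta$ gives $\max_j\Theta_{jj}\le\kappa_\Gamma$. Taking $A=e_je_j\tp\Theta$ gives $\sum_k|\Theta_{jk}|\le\kappa_\Sigma\kappa_\Gamma$ and
\[
\textstyle\sum_k\Theta_{jk}^2\le\kappa_\Gamma\langle A,QAQ\rangle=\kappa_\Gamma\Theta_{jj}\le\kappa_\Gamma^2 .
\]
So we may take $\kappa=\theta_{\min}/\kappa_\Gamma$ and $\Lambda=\kappa_\Sigma\kappa_\Gamma$, and then $\Delta\le\kappa^{-2}$. The right side of \eqref{eq:main} becomes
\[
O\big(\kappa_\Gamma^2\theta_{\min}^{-2}\ln(2\kappa_\Sigma\kappa_\Gamma)\ln(d/\epsilon)\big).
\]
Incoherence and the second term of \eqref{eq:old} disappear, and in the first term $\alpha^{-2}$ is replaced by $\ln(2\kappa_\Sigma\kappa_\Gamma)$.

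For an example, take models with bounded spectrum and $\kappa\asymp\Delta^{-1/2}$. Then $\kappa_\Sigma\kappa_\Gamma\ge\Delta\kappa$, so \eqref{eq:old} is at least of order $\Delta^4\ln d$ when it applies. The bound of \cite{misra} is of order $\Delta^2\ln d$ real-valued samples. Theorem \ref{thm:main} needs $O(\Delta\ln d)$ bits per machine.
\end{remark}

\subsection{A Polynomial-Time Decoder}
The decoder above takes time exponential in $\Delta$, as does that of \cite{misra}. This can be avoided when $Q$ is also bounded above. By Remark \ref{rem:compare}, the next theorem covers every model allowed in \cite{source}, with $\Lambda=\kappa_\Sigma\kappa_\Gamma$.

\begin{theorem}\label{thm:fast}
Suppose that Assumptions \ref{as:sparse} and \ref{as:res} hold and $Q\preceq\Lambda I$. If $n\ge C\Lambda^{10}\kappa^{-2}\ln(d/\epsilon)$, then $\Pr(\mathcal M)\ge1-\epsilon$ is achieved with shared dithers, $n$ bits per machine, and a number of arithmetic operations polynomial in $n$ and $d$.
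\end{theorem}
\begin{proof}
By Lemma \ref{lem:quant}, except with probability $\epsilon/2$ the bits deliver a batch of $m$ noisy pairs, where $m$ is a large multiple of $\Lambda^9\kappa^{-2}\ln(d/\epsilon)$. Put
\[
\widehat Q=(Y')\tp Y,\qquad q=\lceil16\Lambda^4\rceil,\qquad\beta_0=\kappa/\sqrt\Lambda,\qquad\omega=\frac{\beta_0}{128\Lambda\sqrt{3q}} .
\]
For a strong vertex $i$, index all vectors by $\mathcal V\setminus\{i\}$. Let $S=N_i$, $\beta^\circ=\hat\beta^S$ and $r=(Y')\tp(Y_i-Y\beta^\circ)$. We have $|\beta_j|\ge\beta_0$ on $S$. We claim that with probability at least $1-\epsilon/2$, for all strong $i$,
\begin{equation}\label{eq:good}
r_S=0,\quad\|r\|_\infty\le\omega,\quad\|\beta^\circ-\beta\|_\infty\le\frac{\beta_0}4,\quad\max_{|T|\le4q\Delta}\|(\widehat Q-Q)_{TT}\|\le\frac1{2\Lambda}.
\end{equation}
Indeed, $\Delta$ and $\Psi$ are at most $\Lambda/\kappa^2$, so $\Pr(\mathcal A^c)\le\epsilon/4$. On $\mathcal A$ we have $r_S=0$ by \eqref{eq:iv}. Lemma \ref{lem:iv} bounds $|r_j|$ by $|2(Y_j')\tp P_S\eta|$ and $|\beta^\circ_j-\beta_j|$ by $|2(L_S\eta)_j|$. Given $\mathcal F_i$, within $\mathcal B_i$, these are absolute values of centered normal variables of variance $O(\Lambda^2/m)$. Since $\omega^{-2}=O(\Lambda^7/\kappa^2)$, a union bound gives the two sup-norm estimates. The covariance of $(y_T,y'_T)$ has norm at most $3\Lambda$. By \eqref{eq:ds} and a union bound over $T$, the last quantity in \eqref{eq:good} is $O\big(\Lambda\sqrt{q\Delta\ln(d/\epsilon)/m}\big)$. This proves the claim. Assume \eqref{eq:good} from now on.

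The decoder works in stages. A stage receives a set $R$ and an integer $1\le k\le\Delta$ with $|R\triangle S|\le k$. The first stage has $R=\emptyset$ and $k=\Delta$. Starting from $b=0$, the stage repeats the following step $\lceil4\Lambda^2\ln(32\Lambda/\kappa)\rceil$ times. Compute
\[
z=b+\Lambda^{-1}(Y')\tp(Y_i-Yb).
\]
Let $A$ index the $qk$ entries of $z$ of largest magnitude outside $R$, or all of them if there are fewer. Replace $b$ by the restriction $b^+$ of $z$ to $R\cup A$.

To analyze a step, let $B=S\setminus R$ and $T=S\cup R\cup A\cup\operatorname{supp}b$. Then $|T\setminus S|\le3qk$ and $|T|\le4q\Delta$. We have $|A\setminus B|\ge q|B\setminus A|$, and $\beta^\circ$ vanishes on $A\setminus B$. Hence
\[
\|z_{B\setminus A}\|\le q^{-1/2}\|z_{A\setminus B}\|\le q^{-1/2}\|(z-\beta^\circ)_T\| .
\]
Also $z-\beta^\circ=(I-\widehat Q/\Lambda)(b-\beta^\circ)+r/\Lambda$, and $\|(I-\widehat Q/\Lambda)_{TT}\|\le1-1/(2\Lambda^2)$. Therefore
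\[
\|b^+-\beta^\circ\|\le(1+q^{-1/2})\|(z-\beta^\circ)_T\|\le\Big(1-\frac1{4\Lambda^2}\Big)\|b-\beta^\circ\|+\frac{\beta_0\sqrt k}{64\Lambda^2}.
\]
The initial error is $\|\beta^\circ\|\le2\|\theta\|\le2\sqrt\Lambda$. So the stage ends with $\|b-\beta^\circ\|\le\beta_0\sqrt k/8$. All but at most $k/4$ coordinates then have $|b_j-\beta_j^\circ|<\beta_0/4$, and hence $|b_j-\beta_j|<\beta_0/2$. The next stage receives $R=\{j:|b_j|>\beta_0/2\}$ and $\lfloor k/4\rfloor$. When this integer is $0$, we have $R=S$, and the signs of $b$ on $R$ are those of $\beta$.
\end{proof}

\section{Uncoded Method}\label{sec:uncoded}
Our decoder only needs noisy pairs, and the channel can supply them directly. As in the Uncoded method of \cite{source}, two samples form the input $\mathbf s=\sqrt{p/2}\,(x^{(1)}+\mathrm i\,x^{(2)})$. We send each such input $2r$ times.

\begin{lemma}\label{lem:uncoded}
If $r\ge1/(\sigma^2\snr)$, the central machine can turn these $2r$ outputs into two independent noisy pairs with noise variance $\sigma^2$.
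\end{lemma}
\begin{proof}
Average the first $r$ outputs and multiply by $\sqrt{2/p}\,(H^HH)^{-1}H^H$. The result is $x^{(1)}+\mathrm i\,x^{(2)}$ plus circularly symmetric normal noise of covariance $\frac{2\sigma_z^2}{pr}(H^HH)^{-1}\preceq2\sigma^2I$. Add independent circularly symmetric normal noise to bring the covariance to $2\sigma^2I$. The real and imaginary parts of the total noise are then independent $\mathcal N(0,\sigma^2I)$ vectors. Do the same with the last $r$ outputs.
\end{proof}

\begin{theorem}\label{thm:uncoded}
Under Assumptions \ref{as:sparse} and \ref{as:res}, uncoded transmission with repetition achieves $\Pr(\mathcal M)\ge1-\epsilon$ with $O((\Delta+\kappa^{-2})\ln(d/\epsilon))$ samples and
\[
O\Big(\Big(1+\frac\Lambda\snr\Big)\Big(\Delta+\frac1{\kappa^2}\Big)\ln\frac d\epsilon\Big)
\]
channel uses.
\end{theorem}
\begin{proof}
Replace $\kappa$ by $\min\{\kappa,\Delta^{-1/2}\}$. Strong vertices remain strong, $\nu$ is now bounded below by an absolute constant, and the new value of $\Psi$ is at most $2\Delta+\kappa^{-2}$. Take $\sigma=\nu/\sqrt\Lambda$ and apply Lemmas \ref{lem:uncoded} and \ref{lem:decode}.
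\end{proof}

\begin{remark}
Theorem 2 of \cite{source} assumes incoherence, and its number of channel uses is quadratic in both $\Delta$ and $1/\snr$. The bound above is linear in each.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
We now allow arbitrary encoders and decoders, any sample size $n$, and common randomness $U$ independent of the data. We restrict only one machine, which we label $1$. A scheme has \emph{budget} $B$ if machine $1$ sends a message of $B$ bits, or if the channel is used $N$ times with
\[
N\lg\big(1+p\|\mathbf h_1\|^2/\sigma_z^2\big)\le B .
\]
Let $M$ be the message in the first case. In the second case, let $M$ be the sequence of outputs with the signals of the other machines subtracted. Write $X_j$ for the data of machine $j$, and $X_{-1}$ for the data of all machines but the first. In both cases the input of the decoder is a function of $(M,X_{-1},U)$, and in nats
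\begin{equation}\label{eq:budget}
I(M;X_1\mid U)\le B\ln2 .
\end{equation}
For the channel, this is the usual bound by the capacity of a single-user Gaussian channel.

Let $1\le k\le\Delta-1$ and $b>0$, and put
\[
g=1+kb^2,\qquad v_\ell=\tfrac12g^{-\ell},\qquad L=\Big\lfloor\frac{\ln(\Lambda/4)}{\ln g}\Big\rfloor .
\]
For $1\le\ell\le L$ and a $k$-subset $S$ of $\{3,\dots,d\}$, define model $(\ell,S)$ as follows. The variables $x_2,\dots,x_d,\xi$ are independent standard normal, and
\[
x_1=\sqrt{1-v_{\ell-1}}\;x_2+\sqrt{v_\ell}\,\Big(b\sum_{j\in S}x_j+\xi\Big).
\]
All variances equal $1$. The precision matrix is $I-e_1e_1\tp+aa\tp$, where
\[
a=\sqrt{2g^\ell}\,e_1-\sqrt{2g^\ell-g}\;e_2-b\sum_{j\in S}e_j .
\]
Its graph is a clique on $\{1,2\}\cup S$, and its norm is at most $1+\|a\|^2=4g^\ell\le\Lambda$. So Assumptions \ref{as:sparse} and \ref{as:res} hold. The edge strengths are $\kappa_{jj'}=\pi_j\pi_{j'}$, where
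\begin{equation}\label{eq:strength}
\pi_1=1,\qquad\pi_2\ge1/\sqrt2,\qquad\pi_j=b/\sqrt{1+b^2}\quad(j\in S).
\end{equation}

\begin{lemma}\label{lem:scales}
Let $\Phi=\frac12\ln\binom{d-2}k-\ln2$, and suppose that $L\ge1$. If a scheme with budget $B$ finds $S$ with probability at least $1/2$ in every model $(\ell,S)$, then $B\ln2\ge L\Phi$ and $n\ge2\Phi/\ln g$.
\end{lemma}
\begin{proof}
The law of $(X_1,U,M)$ is the same in all the models. Let $Z\in\R^n$ be an independent standard normal vector, and define
\[
F(v)=I\big(M;\ \sqrt{1-v}\,X_1+\sqrt v\,Z\ \big|\ U\big).
\]
By \eqref{eq:budget} and data processing, $0\le F(v)\le B\ln2$.

Fix $\ell$ and draw $S$ uniformly. For every $S$, the correlation of $x_2$ with $x_1$ is $\sqrt{1-v_{\ell-1}}$. Hence
\[
I(M;X_{-1}\mid U)\ge I(M;X_2\mid U)=F(v_{\ell-1}).
\]
Given $S$, the variable $x_1$ depends on the other coordinates only through its conditional mean, whose correlation with $x_1$ is $\sqrt{1-v_\ell}$. Since $S$ is independent of $(M,U)$,
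\[
I(M;S,X_{-1}\mid U)=I(M;X_{-1}\mid S,U)=F(v_\ell).
\]
The set $S$ is also independent of $(X_{-1},U)$. Fano's inequality and the chain rule now give
\[
\Phi\le I(S;M,X_{-1},U)=I(S;M\mid X_{-1},U)\le F(v_\ell)-F(v_{\ell-1}).
\]
Summing over $\ell=1,\dots,L$ yields $L\Phi\le B\ln2$.

For the sample size, Fano's inequality applied to the full data gives, in terms of differential entropy,
\[
\Phi\le I(S;X_1\mid X_{-1})\le h(X_1\mid X_2)-h(X_1\mid X_{-1},S)=\tfrac n2\ln g.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\kappa\le1/2$, $\Delta\ge2$, $d\ge\max\{32,\Delta^2\}$ and $\Lambda\ge16(1+\Delta\kappa^2)$. Consider a scheme with $n$ samples and budget $B$.
\begin{enumerate}[label=(\alph*)]
\item If $\Pr(\mathcal M)\ge1/2$ for every model satisfying Assumptions \ref{as:sparse} and \ref{as:res}, then
\[
B\ge c\,\Psi\ln\Lambda\,\ln d\qquad\text{and}\qquad n\ge c\,\Psi\ln d .
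\]
\item If this is required only of the models that also satisfy Assumption \ref{as:strong}, then both bounds hold with $\kappa^{-2}$ in place of $\Psi$. If moreover $\Lambda\ge4\Delta$, they hold with $\kappa^{-2}+\Delta/\ln\Delta$ in place of $\Psi$.
\item If the scheme in (b) sees only the signs of the samples, then $n\ge\sqrt\Lambda/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $k\le\sqrt d-1$, we have $\binom{d-2}k\ge((d-2)/k)^k\ge d^{k/2}$. As $d\ge32$, this gives $\Phi\ge k\ln d/20$. If $4g\le\Lambda$, then $L\ge1$ and $L\ge\ln(\Lambda/4)/(2\ln g)\ge\ln\Lambda/(4\ln g)$. If vertex $1$ is strong, its neighborhood reveals $S$ on the event $\mathcal M$. Under these two conditions, Lemma \ref{lem:scales} gives
\[
B\ge c\,\frac k{\ln g}\ln\Lambda\,\ln d,\qquad n\ge c\,\frac k{\ln g}\ln d .
\]

(a) Take $k=\Delta-1$ and $b=2\kappa$. Then $\pi_j\ge\sqrt2\kappa$ for $j\in S$, so vertex $1$ is strong by \eqref{eq:strength}. Also $4g\le\Lambda$ and $g\le(1+\Delta\kappa^2)^4$. Hence $k/\ln g\ge\Psi/8$.

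(b) Take $k=1$ and $b=2\kappa$. By \eqref{eq:strength}, all three edges have strength at least $\kappa$. Here $g\le2$ and $k/\ln g\ge1/(4\kappa^2)$. If $\Lambda\ge4\Delta$, take also $k=\Delta-1$ and $b^2=2\kappa$. Then $\pi_j^2\ge\kappa\ge2\kappa^2$ for $j\in S$, so all vertices are strong. Here $g\le\Delta$ and $k/\ln g\ge\Delta/(2\ln\Delta)$.

(c) Take $k=1$, $b=2\kappa$, $\ell=L$ and a uniform $S$. Since $g\le2$ and $g^{L+1}>\Lambda/4$, we have $v_{L-1}\le8/\Lambda$. The signs of $x_1$ and $x_2$ differ with probability $\pi^{-1}\arcsin\sqrt{v_{L-1}}\le\sqrt{2/\Lambda}$. If we give the decoder the signs of $X_2$ in place of those of $X_1$, its input is independent of $S$. Hence
\[
\frac12\le\frac1{d-2}+n\sqrt{2/\Lambda},
\]
and $n\ge\sqrt\Lambda/4$ follows.
\end{proof}

\begin{remark}\label{rem:tight}
In the range of Theorem \ref{thm:lower}, part (a) shows that both parts of Theorem \ref{thm:main} are optimal up to absolute constants for fixed $\epsilon$. Part (b) shows that they remain optimal under Assumption \ref{as:strong} in two regimes. The first is $\Delta\le\kappa^{-2}$, where $\Psi\le2\kappa^{-2}$. The second is $\Delta\ge\kappa^{-3}$ with $\Lambda\ge4\Delta$, where $\Psi\le3\Delta/\ln\Delta$. Part (c) shows that no decoder can give the Signs method a logarithmic dependence on $\Lambda$.
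\end{remark}

\section{Conclusion}\label{sec:conclusion}
One bit per sample suffices to learn sparse GGMs without incoherence. Recovering the neighborhoods of all strong vertices takes on the order of $\Psi\ln\Lambda\ln d$ bits per machine and $\Psi\ln d$ samples, and no joint source--channel code can do with a smaller budget. For centralized data, the product $\Delta\kappa^{-2}$ in the previous sample bound is reduced to at most the sum $\Delta+\kappa^{-2}$.

Some questions remain. When every vertex is promised to be strong, our bounds need not match outside the regimes of Remark \ref{rem:tight}. The gap is a factor $O(\ln\Delta)$ if $\Lambda\ge4\Delta$, and it can be larger for smaller $\Lambda$. The decoder of Theorem \ref{thm:main} takes time exponential in $\Delta$, while that of Theorem \ref{thm:fast} pays polynomially for the conditioning. Finally, our absolute constants are large, and we have not tested the methods numerically.

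\end{document}
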